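# Adaptive Monte Carlo with One Good Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately $n$ calls to $K$ unbiased Monte Carlo estimators can be combined when only one unidentified estimator need be well behaved. The others may have arbitrary tails. For signed estimators, nothing useful can be guaranteed. For nonnegative estimators, such as importance weights, we determine all attainable guarantees on the mean squared error (MSE) in terms of the smallest variance $V^*$, up to absolute constants. Let $\mu$ be the target. A remainder of order $\delta\mu^2$ is attainable exactly when $\delta\gtrsim K^2/n^2$, and the optimal factor multiplying $V^*/n$ is then of order $K+\log_+(V^*/(n\delta\mu^2))$. The sharp coefficient of the logarithm is $2$, whereas fixed allocations pay at least $2K$. A variant of the optimal procedure also has sublinear MSE-regret on every fixed problem with $V^*<\infty$.

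## 1 Introduction

A common reason to try several importance samplers is the suspicion that some of them are very bad. A bad sampler often looks good: it misses an important region, returns stable values that are too small, and is unbiased only through rare enormous weights. Its sample variance gives no warning (Chatterjee and Diaconis, 2018).

Neufeld et al. (2014) showed how to compete with the best of $K$ unbiased estimators by running a bandit algorithm on the payoff $-X^2$ and averaging the observations. Their benchmark involves only the best estimator, but their guarantees need a known range or moment bound for every estimator. We ask what can be guaranteed **in terms of the best estimator alone**.

We first show that, for nonnegative estimators, this question is equivalent to a different bandit problem: estimating the largest mean when the payoff is $+X$. As a consequence, every unbiased combination rule has infinite worst-case error. This includes the pooled average under any allocation strategy.

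Our main result solves this problem. For each $\delta\ge K^2/n^2$, a greedy procedure achieves

$$
\mathrm{MSE}\le(2+\varepsilon)\frac{V^*}{n}\log_+\frac{V^*}{n\delta\mu^2}+C_\varepsilon\Big(\frac{KV^*}{n}+\delta\mu^2\Big), \tag{1}
$$

where $\log_+x=\log\max\{1,x\}$. The procedure knows neither $\mu$ nor $V^*$, and uses no tail bound. We prove that the logarithm, its coefficient $2$, the order $K$ and the order of the restriction on $\delta$ are all necessary. With a fixed allocation, $K$ multiplies the logarithm instead of being added to it. Finally, we show that a guarantee of this kind can coexist with asymptotic efficiency on each fixed problem.

The closest classical safeguard is mixture importance sampling (Hesterberg, 1995; Owen and Zhou, 2000). It evaluates every proposal density at every sampled point, so it is unavailable for black boxes. The heavy-tailed bandit algorithms of Bubeck et al. (2013) and Agrawal et al. (2021) assume moment bounds on all arms. The work we know on estimating a largest mean, such as van Hasselt (2013), likewise has bounds involving all arms. Conservative estimation from a single nonnegative source is studied by Van Parys and Zwart (2025) and Ming et al. (2026), and we use the latter's deviation inequality. By our lower bound, no use of such tools with a fixed allocation can give (1).

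Several ingredients are borrowed. Nonnegative unbiased estimates are used as stochastic lower bounds by Grosse et al. (2015), among others. Hiding mass in a remote atom goes back to Bahadur and Savage (1956). Our analysis of greedy allocation follows the boundary-crossing argument of Li et al. (2023). The logarithmic lower bound adapts the constrained-risk method of Lepski (1990) and Brown and Low (1996).

## 2 Background on Lower Confidence Bounds

For nonnegative observations $X_1,\dots,X_s$ and $g>0$, define

$$
U_s(g)=\sup_{\alpha\ge0}\Big\{e^{-g}\prod_{i=1}^s(X_i+\alpha)^{1/s}-\alpha\Big\}.
$$

This quantity lies between $0$ and the sample mean, and it scales linearly with the data. It is the dual form of the smallest mean in a Kullback–Leibler ball around the empirical distribution (cf. Honda and Takemura, 2010), although we need only the formula.

Ming et al. (2026, Theorem 3.3) prove that independent nonnegative variables $E_i$ with means at most $1$ satisfy

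$$
\mathbb P\Big(\sup_{\lambda\in[0,1]}\prod_{i=1}^s(1-\lambda+\lambda E_i)\ge z\Big)\le\frac1z\qquad(z>0).
$$

Suppose the $X_i$ are independent with means at most $u>0$. Taking $E_i=X_i/u$ and $\lambda=u/(u+\alpha)$ gives

$$
\mathbb P\big(U_s(g)>u\big)\le e^{-gs}. \tag{2}
$$

## 3 Combining Nonnegative Estimators

Throughout, $2\le K\le n$ and $\|\cdot\|$ is the $L^2$ norm.

**Assumption 3.1.** Estimator $k$ produces i.i.d. observations from a law $\psi_k$ on $[0,\infty)$. The estimators are independent and have a common mean $\mu\in(0,\infty)$.

The variances $V_k$ may be infinite. Write $\Psi=(\psi_k)$ and $V^*=\min_kV_k=V_{k^*}$. A procedure $\mathcal A$ makes $n$ sequential, possibly randomized calls and returns a real number $\hat\mu$. Its loss is $L_n(\mathcal A,\Psi)=\mathbb E(\hat\mu-\mu)^2$. We define its *error profile* by

$$
r(v)=\sup\big\{L_n(\mathcal A,\Psi)/\mu^2:\ V^*\le v\mu^2\big\},\qquad 0\le v<\infty.
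$$

This nondecreasing function records what the procedure guarantees when the best relative variance is at most $v$. In particular, $r(0)$ is its worst error when some estimator is exact.

Call a bandit problem $\nu=(\nu_k)$ *$v$-regular* if its payoffs are nonnegative, its largest mean $\mu^*$ lies in $(0,\infty)$, and some arm of mean $\mu^*$ has variance at most $v(\mu^*)^2$.

**Theorem 1 (Reduction).** *For every procedure and every $v$,*

$$
r(v)=\sup_{\nu\ v\text{-regular}}\mathbb E_\nu(\hat\mu/\mu^*-1)^2 .
$$

*Proof.* Every problem in the definition of $r(v)$ is $v$-regular, which gives one inequality.

For the other, take a $v$-regular $\nu$ with means $\mu_k$, and flag each call independently with probability $p$. A flagged call to an arm with $\mu_k<\mu^*$ returns $\mu_k+(\mu^*-\mu_k)/p$. Every other call returns a draw from $\nu_k$. All arms now have mean $\mu^*$, and the best arms of $\nu$ are unchanged. Given that no call is flagged, the run has the same law as on $\nu$. Hence

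$$
r(v)\ge(1-p)^n\,\mathbb E_\nu(\hat\mu/\mu^*-1)^2 .
$$

Let $p\to0$. ∎

Every upper bound on $r$ therefore remains valid when the other estimators are biased downwards. The same construction shows why we need nonnegative inputs and a biased output.

**Proposition 2 (Two Obstructions).**

*(a) If observations may be negative, every procedure has $r(0)\ge1$, the value attained by $\hat\mu=0$.*

*(b) Under Assumption 3.1, every procedure that is unbiased for all $\Psi$ has $r(0)=\infty$.*

*Proof.* (a) Let arm 1 always return $1$, and let the others always return $t>1$. With signed atoms, the flagging construction can make either $1$ or $t$ the common mean while leaving an exact arm. Thus

$$
t-1\le\|\hat\mu-1\|+\|\hat\mu-t\|\le(1+t)\sqrt{r(0)}.
$$

Let $t\to\infty$.

(b) Suppose $r(0)<\infty$, and apply the construction to a $0$-regular $\nu$. By Cauchy–Schwarz, runs containing a flag contribute at most $\mu^*\sqrt{np\,r(0)}$ to the bias in absolute value. Letting $p\to0$ gives $\mathbb E_\nu\hat\mu=\mu^*$.

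Now let arm 1 be the constant $1/2$, arm 2 be Bernoulli$(q)$, and the rest be zero. Conditioning on the first $n$ draws of arm 2 shows that $\mathbb E_\nu\hat\mu$ is a polynomial in $q$. It equals $1/2$ on $[0,1/2]$ and $1$ at $q=1$, which is impossible. ∎

## 4 Optimal Error Profiles

Theorem 1 suggests trusting the largest lower confidence bound. Estimating all $K$ bounds at a high confidence level would be wasteful, so Algorithm 1 spends its calls trying to refute whichever bound is currently largest.

Its parameters are an integer $b\ge1$ with $3Kb\le n$, and a continuous nondecreasing function $\gamma:[0,\infty)\to(0,\infty)$. Let $U_{k,s}$ be the statistic of Section 2 computed from the first $s$ non-pilot observations of estimator $k$. The index is

$$
Q_{k,s}=\inf_{0\le x\le1}(1+x)\,U_{k,s}(\gamma(x)).
$$

The value $\gamma(x)$ sets the protection against overshooting by a factor $1+x$.

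> **Algorithm 1**
>
> 1. Draw two pilot blocks of size $b$ from each estimator $k$, with means $\bar Z_k$ and $\bar Z_k'$. Set $B=\max_k\min\{\bar Z_k,\bar Z_k'\}$.
> 2. Draw $b$ fresh observations from each estimator. Set $s_k=b$ and $M_k=Q_{k,b}$.
> 3. Make $m=n-3Kb$ *adaptive calls*. Each goes to the smallest $k$ maximizing $M_k$. After the call, increment $s_k$ and replace $M_k$ by $\min\{M_k,Q_{k,s_k}\}$.
> 4. Set $M=\max_kM_k$ and return $\hat\mu=\min\{B,M\}$.

Given $\delta$ and $\eta\in(0,1/10]$, we use

$$
b=\Big\lfloor\frac{\eta n}{3K}\Big\rfloor,\qquad
\gamma(x)=\frac{K/\eta+(2+\eta)\log(1+x/\sqrt\delta)}{(1-\eta)^2\,n}, \tag{3}
$$

and return $0$ if $b=0$.

**Theorem 3 (Upper Bound).** *For each $\varepsilon>0$ there are $\eta$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every $\delta\ge K^2/n^2$, Algorithm 1 with parameters (3) satisfies, for all $v\ge0$,*

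$$
r(v)\le(2+\varepsilon)\frac vn\log_+\frac{v}{n\delta}+C_\varepsilon\Big(\frac{Kv}{n}+\delta\Big).
$$

The proof is in Appendix A. Underestimation is controlled by estimator $k^*$ alone, since $M\ge\inf_{s\ge b}Q_{k^*,s}$. Overestimation requires the budget to run out before all inflated indices have been refuted. By (2), each refutation time is dominated by an exponential variable. A sum of $K$ independent standard exponentials exceeds $O(K+\ell)$ with probability at most $e^{-\ell}$. This is why $K$ and the logarithm add.

**Theorem 4 (Lower Bounds).** *Every procedure satisfies the following.*

*(a) $r(0)\ge (K-1)^2/(104\,n^2)$.*

*(b) $r(v)\ge\frac1{40}\min\{1,(K-1)v/n\}$ for all $v$.*

*(c) Let $\theta\in(0,1)$. Suppose that $r(0)\le\delta$, and that $\ell=\log(v/(n\delta))$ is at least a constant $\ell_0(\theta)$. If some fixed estimator is never called more than $N\in\{1,\dots,n\}$ times, then*

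$$
r(v)\ge\theta\Big(\frac{t}{1+t}\Big)^2,\qquad t=\sqrt{2\theta\ell v/N}.
$$

This is also proved in Appendix A. Part (c) always applies with $N=n$, so the two theorems describe all attainable profiles.

**Corollary 5 (Characterization).** *For $K^2/n^2\le\delta\le1$, put*

$$
\Phi_\delta(v)=\min\Big\{1,\ \delta+\frac vn\Big(K+\log_+\frac v{n\delta}\Big)\Big\}.
$$

*There are absolute constants $c,C>0$ such that, for each such $\delta$, some procedure has $r\le C\Phi_\delta$ everywhere. Conversely, every procedure has $r\ge c\,\Phi_\delta$ everywhere for some such $\delta$.*

*Proof.* The first claim follows from Theorem 3 with $\varepsilon=1$. The truncation at $1$ is justified by $\hat\mu\ge0$ and the overshoot bound (5) below.

For the converse, take $\delta=1$ if $r(0)\ge1$. Otherwise take $\delta=\max\{r(0),K^2/n^2\}$. Part (a) of Theorem 4 and monotonicity give the term $\delta$, and part (b) gives $Kv/n$. Part (c) with $\theta=1/2$ gives the logarithmic term when $\ell\ge\ell_0(1/2)$. For smaller $\ell$, part (b) covers that term too. ∎

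We note three consequences.

First, the coefficient $2$ is sharp. Suppose that $r(0)=O(\delta)$, $\ell\to\infty$ and $\ell v/n\to0$. Then Theorem 4(c) gives $r(v)\ge(2-o(1))\ell v/n$. Theorem 3 matches this to within any fixed $\varepsilon$ when $K=o(\ell)$.

Second, adaptivity is needed. If the numbers of calls are fixed in advance, we may take $N=\lfloor n/K\rfloor$. Whatever the combination rule, this gives $r(v)\ge(2-o(1))K\ell v/n$ as $\ell\to\infty$ and $K\ell v/n\to0$.

Third, the MSE-regret of Neufeld et al.,

$$
R_n=n^2(L_n-V^*/n),
$$

cannot be uniformly sublinear without tail assumptions. Indeed, suppose that $R_n\le o(n)\mu^2$ uniformly over problems with $V^*\le\mu^2$. Then $r(0)=o(1/n)$ and $r(1)=O(1/n)$, contradicting Theorem 4(c).

## 5 Sublinear Regret on Every Fixed Problem

The hard problems in Theorem 4 change with $n$. On a fixed problem, the cost of conservatism can be removed by using Algorithm 1 to construct an interval for the ordinary average.

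Put $H=K+\log n$, and return $0$ if $n<8H$. Otherwise run Algorithm 1 with

$$
b=\Big\lfloor\frac{n}{8\sqrt{KH}}\Big\rfloor,\qquad\gamma\equiv g=\frac{8H}{n}.
$$

From the pilot observations $Z_{k,i}$ and $Z'_{k,i}$, compute

$$
\hat V=\min_k\frac1{2b}\sum_{i=1}^b(Z_{k,i}-Z'_{k,i})^2,\qquad w=4\sqrt{g\hat V}.
$$

Let $\bar Y$ be the average of the $m$ adaptive observations. Return the point $\tilde\mu$ of $[\hat\mu,\hat\mu+w]$ nearest to $\bar Y$.

**Theorem 6 (Safety with Efficiency).** *For an absolute constant $C$, this procedure satisfies*

$$
r(v)\le C\Big(\frac{(K+\log n)\,v}{n}+\frac{(K+\log n)^2}{n^2}\Big)\qquad\text{for all }v\ge0 .
$$

*Moreover, $\limsup_{n\to\infty}R_n/n\le0$ for every fixed $\Psi$ satisfying Assumption 3.1 with $V^*<\infty$.*

The proof is in Appendix B. The second claim holds even if $K-1$ estimators have infinite variance. In that case the pooled average of any strategy that tries every estimator has infinite MSE.

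## 6 Conclusion

One good estimator suffices for a finite-sample guarantee, provided that all estimators in the pool are nonnegative. The price of knowing nothing about the others is a factor of order $K$ plus a logarithm, and sequential allocation is what keeps these two terms from multiplying.

We have not determined the sharp coefficient of $K$, treated random costs, or evaluated the procedures empirically. The constants in (3) were chosen for the proof rather than for practice.

## References

- Agrawal, S., Juneja, S., and Koolen, W. M. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- Brown, L. D. and Low, M. G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
- Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 2013.
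- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Grosse, R. B., Ghahramani, Z., and Adams, R. P. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.
- Hesterberg, T. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- Honda, J. and Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Li, Z., Fan, W., and Hong, L. J. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. Preprint, 2023.
- Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, version of October 2026.
- Neufeld, J., György, A., Schuurmans, D., and Szepesvári, Cs. Adaptive Monte Carlo via bandit allocation. *ICML*, 2014.
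- Owen, A. and Zhou, Y. Safe and effective importance sampling. *J. Amer. Statist. Assoc.*, 2000.
- van Hasselt, H. Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average. Preprint, 2013.
- Van Parys, B. P. G. and Zwart, B. Robust mean estimation for optimization: the impact of heavy tails. Preprint, 2025.

## A Proofs for Section 4

Both of our procedures are scale equivariant, so we take $\mu=1$ in all upper bounds. We start with two lemmas about Algorithm 1, valid for any parameters.

**Lemma 1 (Overshoot).** *For $x\in[0,1]$ and $\theta\in(0,1)$,*

$$
\mathbb P(M>1+x)\le\theta^{-K}e^{-(1-\theta)m\gamma(x)}.
$$

*Also, $B$ is independent of $M$, and $\mathbb EB^2\le K$.*

*Proof.* Put $g=\gamma(x)$ and $\tau_k=\inf\{j\ge0:U_{k,b+j}(g)\le1\}$, defined on the infinite non-pilot sequence of estimator $k$. The $\tau_k$ are independent. By (2), for real $t\ge0$,

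$$
\mathbb P(\tau_k>t)\le e^{-g(b+\lfloor t\rfloor)}\le e^{-gt}.
$$

Hence $\mathbb Ee^{(1-\theta)g\tau_k}\le1/\theta$.

The values $M_k$ never increase. So if $M>1+x$, every adaptive call went to an estimator whose current value exceeded $1+x$. After $\tau_k$ adaptive calls to estimator $k$, its value is at most $1+x$. It therefore received at most $\tau_k$ such calls, and $\sum_k\tau_k\ge m$. The exponential Markov inequality gives the first claim.

Independence holds because $M$ does not use the pilot blocks. Finally, $B^2\le\sum_k\bar Z_k\bar Z_k'$, and each product has mean $1$. ∎

**Lemma 2 (Undershoot).** *Let $V^*\le v$, where $v>0$. Fix $g>0$ and put $\alpha=\sqrt{v/(2g)}$. There is a random variable $W\ge0$ such that $B\ge1-W$ and, for all $s\ge b$ and $g'>0$,*

$$
U_{k^*,s}(g')\ge1-\sqrt{2gv}-g-W-(1+\alpha)(g'-g). \tag{4}
$$

*It satisfies*

$$
\|W\|\le4\sqrt{v/b}+3\sqrt{g/b},\qquad
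\mathbb P(W\ge t)\le3\exp\Big(-\frac{bt^2}{2(1+1/\alpha)^2(1+v)}\Big)\quad(t>0).
$$

*Proof.* Let $X_i$ be the non-pilot observations of $k^*$. Define

$$
f(x)=(1+\alpha)\log\frac{x+\alpha}{1+\alpha},\qquad\bar f_s=\frac1s\sum_{i\le s}f(X_i),\qquad F=\sup_{s\ge b}\big(\mathbb Ef(X_1)-\bar f_s\big)_+ ,
$$

and set $W=\max\{F,\,1-\bar Z_{k^*},\,1-\bar Z'_{k^*}\}$. Then $B\ge1-W$.

Using this $\alpha$ in the definition of $U$, and then $e^z\ge1+z$, gives

$$
U_{k^*,s}(g')\ge(1+\alpha)e^{-g'+\bar f_s/(1+\alpha)}-\alpha\ge1-(1+\alpha)g'+\bar f_s .
$$

For $z>-1$ we have $\log(1+z)\ge z-z^2/(2\min\{1,1+z\})$. Apply this to $z=(X_1-1)/(1+\alpha)$, for which $1+z\ge\alpha/(1+\alpha)$. It gives $\mathbb Ef(X_1)\ge-v/(2\alpha)$. Since $v/(2\alpha)+\alpha g=\sqrt{2gv}$, we obtain (4).

The function $f$ is $(1+1/\alpha)$-Lipschitz on $[0,\infty)$, and $(\bar f_s)$ is a reverse martingale. Doob's inequality gives

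$$
\|F\|\le2(1+1/\alpha)\sqrt{v/b}=2\sqrt{v/b}+2\sqrt{2g/b}.
$$

Each pilot term has norm at most $\sqrt{v/b}$, which proves the bound on $\|W\|$.

For the tail bound, any square-integrable $\zeta\ge0$ satisfies

$$
\mathbb Ee^{\lambda(\mathbb E\zeta-\zeta)}\le e^{\lambda^2\mathbb E\zeta^2/2}\qquad(\lambda\ge0),
$$

because $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Take $\zeta=f(X_1)-f(0)$, so that $\mathbb E\zeta^2\le(1+1/\alpha)^2(1+v)$. Apply Doob's maximal inequality to $\exp(\lambda b(\mathbb Ef(X_1)-\bar f_s))$ and optimize over $\lambda$. This bounds $\mathbb P(F\ge t)$ by the stated exponential. Chernoff's bound with $\zeta=X_1$ does the same for each pilot term. A union bound completes the proof. ∎

**Proof of Theorem 3.** Here $C$ denotes constants depending only on $\eta$. If $b=0$, then $\delta>\eta^2/9$ and $r\equiv1\le C\delta$. Otherwise $b\ge\eta n/(6K)$ and $m\ge(1-\eta)n$. It suffices to treat $v>0$, since the case $v=0$ follows by monotonicity and $v\downarrow0$. Let $V^*\le v$.

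*Overshoot.* Apply Lemma 1 with $\theta=\eta$. Since $\eta^{-1}e^{-1/\eta}\le e^{-1}$,

$$
\mathbb P(M>1+x)\le e^{-K}(1+x/\sqrt\delta)^{-2-\eta}\qquad(0\le x\le1).
$$

Consequently,

$$
\mathbb E(\hat\mu-1)_+^2\le\int_0^12x\,\mathbb P(M>1+x)\,dx+\mathbb EB^2\;\mathbb P(M>2)\le\frac{2\delta}\eta+Ke^{-K}\delta\le\frac{3\delta}{\eta}. \tag{5}
$$

*Undershoot.* Put

$$
\ell=\log_+\frac v{n\delta},\qquad y=\frac3\eta\big(\sqrt\delta+\sqrt{v/n}\big),\qquad g=\gamma(y),
$$

and apply Lemma 2 with this $g$. Since $g\ge1/n$, we have $\alpha\le\sqrt{vn}$. Together with $1\le n\sqrt\delta$, this gives $1+\alpha\le\eta ny/3$. The function $\gamma$ is concave with $0\le\gamma'(y)\le3/(ny)$, so

$$
(1+\alpha)(\gamma(x)-g)\le\eta x\qquad(x\ge0).
$$

Write $d=\sqrt{2gv}+g+W$. By (4), for $s\ge b$ and $x\in[0,1]$,

$$
(1+x)U_{k^*,s}(\gamma(x))\ge(1+x)(1-d-\eta x)\ge1-d+x(1-2\eta-d).
$$

If $d\le1-2\eta$, it follows that $M\ge1-d$. Since also $B\ge1-d$, we get $\hat\mu\ge1-d$. If $d>1-2\eta$, we use $\hat\mu\ge0$. In both cases,

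$$
(1-\hat\mu)_+\le d/(1-2\eta). \tag{6}
$$

It remains to bound $\|d\|$. Since $1+y/\sqrt\delta\le(7/\eta)e^{\ell/2}$,

$$
2g\le\frac{2+\eta}{(1-\eta)^2}\,\frac\ell n+C\frac Kn .
$$

Let $\rho^2=\delta+Kv/n$. Then $K/n\le\rho$ and $\ell^2/n^2\le\delta e^\ell\le\rho^2$. Hence $g\le C\rho$, $1/b\le C\rho$ and $v/b\le C\rho^2$. Lemma 2 now gives $\|W\|\le C\rho$. Substituting into (6),

$$
\|(1-\hat\mu)_+\|\le\frac{\sqrt{2+\eta}}{(1-\eta)(1-2\eta)}\sqrt{\frac{\ell v}n}+C\rho .
$$

Square this using $(a+a')^2\le(1+\eta)a^2+(1+1/\eta)a'^2$, and add (5). The coefficient of $\ell v/n$ tends to $2$ as $\eta\to0$, so a small enough $\eta$ proves the theorem. ∎

**Proof of Theorem 4.** By Theorem 1, we may use bandits with unequal means. Each part compares a $0$-regular bandit whose means all equal $1$ with an alternative in which one arm $j$ has mean $1+t$. Denote their laws by $\mathbb P_0$ and $\mathbb P_1$.

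In parts (a) and (b), arm 1 is the constant $1$, and we choose $j\ge2$ whose expected number of calls under $\mathbb P_0$ is at most $n/(K-1)$. Suppose the alternative is $v$-regular and the laws of the two runs are within total variation distance $1/2$. Markov's inequality then gives

$$
\frac12\le\mathbb P_0\Big(\hat\mu>1+\frac t2\Big)+\mathbb P_1\Big(\hat\mu\le1+\frac t2\Big)\le\frac{4\,(1+(1+t)^2)\,r(v)}{t^2}. \tag{7}
$$

(a) Let $t=(K-1)/(2n)\le1/2$. Under $\mathbb P_0$, each arm $k\ge2$ returns $1+t$ with probability $1/(1+t)$, and $0$ otherwise. Under $\mathbb P_1$, arm $j$ is the constant $1+t$, so the alternative is $0$-regular.

The two runs can be coupled to agree until arm $j$ returns a zero. The expected number of such zeros under $\mathbb P_0$ is at most $tn/(K-1)=1/2$. Thus (7) gives $r(0)\ge t^2/26$.

(b) Assume $v>0$. Let $G_u$ be the gamma law with shape $1/v$ and mean $u$, whose variance is $vu^2$. We have

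$$
\log\frac{dG_{1+t}}{dG_1}(x)=\frac1v\Big(\frac{tx}{1+t}-\log(1+t)\Big).
$$

Both Kullback–Leibler divergences between $G_1$ and $G_{1+t}$ are therefore at most $t^2/(2v)$. Under $G_{1+t}$, the log-likelihood ratio has variance $t^2/v$.

Give every arm $k\ge2$ the law $G_1$ under $\mathbb P_0$. Under $\mathbb P_1$, change arm $j$ to $G_{1+t}$, where $t^2=\min\{1,(K-1)v/n\}$. By the chain rule, the divergence from the first run to the second is at most $\frac n{K-1}\cdot\frac{t^2}{2v}\le\frac12$. Pinsker's inequality and (7) give $r(v)\ge t^2/40$.

(c) Let $j$ be the estimator that is called at most $N$ times. Give it law $G_1$ under $\mathbb P_0$ and law $G_{1+t}$ under $\mathbb P_1$. All other arms are the constant $1$. The event $E=\{\hat\mu>1+\sqrt{v/N}\}$ satisfies $\mathbb P_0(E)\le\delta N/v\le e^{-\ell}$.

Let $\Lambda$ be the log-likelihood ratio of the first $N$ draws of arm $j$, whether or not they are requested. Under $\mathbb P_1$, it has mean at most $\theta\ell$ and variance $2\theta\ell$. A change of measure and Chebyshev's inequality give

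$$
\mathbb P_1(E)\le e^{(1+\theta)\ell/2}\,\mathbb P_0(E)+\mathbb P_1\Big(\Lambda>\frac{(1+\theta)\ell}2\Big)\le e^{-(1-\theta)\ell/2}+\frac{8}{(1-\theta)^2\ell}.
$$

Outside $E$, the error under $\mathbb P_1$ is at least $t-\sqrt{v/N}=t\,(1-(2\theta\ell)^{-1/2})$. Once $2\theta\ell\ge1$, this yields

$$
r(v)\ge\big(1-\mathbb P_1(E)\big)\big(1-(2\theta\ell)^{-1/2}\big)^2\Big(\frac t{1+t}\Big)^2 .
$$

The product of the first two factors exceeds $\theta$ for $\ell\ge\ell_0(\theta)$. ∎

## B Proofs for Section 5

**Proof of Theorem 6.** We begin with the uniform bound, which is immediate if $n<8H$. Otherwise $b\ge1$, $1/b\le2g$ and $m\ge n/2$. Lemma 1 with $x=0$ and $\theta=1/2$ gives

$$
\mathbb E(\hat\mu-1)_+^2\le\mathbb EB^2\;\mathbb P(M>1)\le K2^Ke^{-2H}\le n^{-2}. \tag{8}
$$

Since $\gamma$ is constant, $Q_{k,s}=U_{k,s}(g)$. For any positive $v\ge V^*$, Lemma 2 gives

$$
\hat\mu\ge\min\Big\{B,\inf_{s\ge b}U_{k^*,s}(g)\Big\}\ge1-\sqrt{2gv}-g-W, \tag{9}
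$$

with $\|W\|\le C(\sqrt{gv}+g)$. Also $\mathbb E\hat V\le V^*$, so $\mathbb Ew^2\le16gv$. The uniform bound follows from $|\tilde\mu-1|\le|\hat\mu-1|+w$, letting $v\downarrow0$ for the case $v=0$.

Now fix $\Psi$. If $V^*=0$, the uniform bound already gives $R_n=O(\log^2n)$. So let $v=V^*>0$. Below, $n$ is large, and $c,C>0$ may depend on $\Psi$ and change from line to line. We have

$$
g\asymp\frac{\log n}{n},\qquad b\asymp\frac n{\sqrt{\log n}},\qquad bg\asymp\sqrt{\log n},\qquad \frac mn\to1 .
$$

Since $\alpha\to\infty$, Lemma 2 gives $\mathbb P(W\ge t)\le3e^{-cbt^2}$.

*Step 1: the interval nearly contains the target.* Let $\Delta$ be the distance from $1$ to $[\hat\mu,\hat\mu+w]$. Each variable $(Z_{k,i}-Z'_{k,i})^2/2$ has mean $V_k\ge v$, possibly infinite. Truncate it at a fixed level that keeps its mean at least $v/2$. Hoeffding's inequality then gives $\mathbb P(\hat V<v/4)\le Ke^{-cb}$.

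When $\hat V\ge v/4$, we have $w\ge2\sqrt{gv}$, so (9) gives $1-\hat\mu-w\le W-\frac12\sqrt{gv}$. In all cases $1-\hat\mu-w\le1$. Integrating the tail of $W$ and using (8),

$$
\mathbb E\Delta^2\le n^{-2}+Ke^{-cb}+\frac Cb\,e^{-cbg}=o(1/n). \tag{10}
$$

*Step 2: adaptive calls go to optimal estimators.* Let $\mathcal G$ be the event that every adaptive call goes to an estimator of variance $v$. We claim that

$$
\mathbb P(\mathcal G^c)\le Ce^{-cbg}=o(1/\log n). \tag{11}
$$

This is trivial if all variances equal $v$. Otherwise, choose constants with

$$
\sqrt v<\sigma_1<\sigma_2<\min\{\sqrt{V_k}:V_k>v\},
$$

and put $u=1-\sigma_1\sqrt{2g}$. By (9) and the tail bound on $W$, the value $M_{k^*}$ stays above $u$ throughout, except with probability $Ce^{-cbg}$. It therefore suffices to show that $\mathbb P(U_{k,b}(g)>u)\le Ce^{-cbg}$ whenever $V_k>v$.

Let $X\sim\psi_k$. There is a bounded function $\phi$ with

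$$
\mathbb E\phi(X)=0,\qquad\mathbb E\phi(X)^2=1,\qquad\mathbb E[X\phi(X)]\ge\sigma_2 .
$$

Indeed, one can standardize $X\wedge R$ for a large $R$, because $\mathrm{Cov}(X,X\wedge R)\ge\mathrm{Var}(X\wedge R)\to V_k$.

Put $a=\sigma_1/\sigma_2<1$ and $d\psi'=(1-a\sqrt{2g}\,\phi)\,d\psi_k$. For large $n$, this is a probability law on $[0,\infty)$ with mean at most $u$. By (2), the event $\{U_{k,b}(g)>u\}$ has probability at most $e^{-bg}$ under $\psi'$.

Let $\Lambda$ be the log-likelihood ratio of $\psi_k$ to $\psi'$ on these $b$ observations. Under $\psi_k$, its summands have size $O(\sqrt g)$ and mean $(a^2+o(1))g$. Since $a^2<a$, Hoeffding's inequality gives $\mathbb P(\Lambda>abg)\le e^{-cbg}$. Hence

$$
\mathbb P(U_{k,b}(g)>u)\le e^{abg}e^{-bg}+e^{-cbg},
$$

which proves (11).

*Step 3: the loss.* Projection onto an interval is $1$-Lipschitz, and our interval has length $w$. Therefore

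$$
|\tilde\mu-1|\le\Delta+|\bar Y-1|\,\mathbb I\{\mathcal G\}+w\,\mathbb I\{\mathcal G^c\}.
$$

Let $I_i$ and $Y_i$ be the choice and observation of the $i$th adaptive call. On $\mathcal G$,

$$
\bar Y-1=\frac1m\sum_{i=1}^m(Y_i-1)\,\mathbb I\{V_{I_i}=v\}.
$$

The right side is an average of martingale differences, and its second moment is at most $v/m$.

The width $w$ depends only on the pilot blocks, so it is independent of $\mathcal G$. By (11),

$$
\mathbb E[w^2\,\mathbb I\{\mathcal G^c\}]\le16gv\,\mathbb P(\mathcal G^c)=o(1/n).
$$

Together with (10), this yields $\|\tilde\mu-1\|\le\sqrt{v/m}+o(n^{-1/2})$. Thus $\limsup_n nL_n\le V^*$, which is the second claim. ∎
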